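# A zero–one law for confidence intervals in density estimation under qualitative assumptions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A kernel confidence interval for a density at a point needs some control of the bias. We determine which assumptions about shape provide it. An assumption is called qualitative if it is preserved by multiplying by a nonnegative constant, adding a polynomial of degree less than $r$, and magnifying a subcube. In every dimension only two things can then happen. Either no uniformly valid interval shrinks when the density is locally constant, or there is an interval, valid in finite samples, whose expected length at each locally bounded density is of the order of the best balance between polynomial approximation error and standard error. In the second case a single empirical likelihood interval, which uses only the order $r$ of the assumption, is asymptotically valid uniformly over the members that are locally bounded away from zero and infinity. At Hölder continuous members its coverage is asymptotically exact, and its length exceeds the best balance by an arbitrarily slowly growing factor. The assumption that the $r$th derivative changes sign at most $k$ times falls under the second case if and only if $k<r$.

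*Some key words:* Adaptation; Bandwidth selection; Confidence interval; Density estimation; Empirical likelihood; Line transect; Shape constraint.

## 1. INTRODUCTION

Suppose that a random sample is drawn from a density $f$ on $\mathbb R^d$, and that a confidence interval is wanted for $f(x)$ at a given point $x$. An interval based on a kernel estimator with bandwidth $h$ must allow for an unknown variance and an unknown bias. For $d=1$, Chen (1996) showed that empirical likelihood (Owen, 1988) deals with the variance automatically. The bias remains. With a kernel of order $r$ and $f^{(r)}(x)\ne0$, the chi-squared limit requires $h=o(n^{-1/(2r+1)})$, a prescription which presupposes the smoothness of $f$. In analysing a line transect survey, Chen also appealed to the flat shoulder of the sighting distances as a sign that the bias was small. We ask when an argument from shape can guarantee coverage.

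Call an interval honest over a class of densities if its coverage is at least nominal for every member. Honest intervals are available under a known bound on a derivative (Armstrong & Kolesár, 2020), but their length cannot adapt to greater smoothness (Low, 1997; Cai & Low, 2004). Explicit bias correction also rests on assumed smoothness (Calonico, Cattaneo & Farrell, 2018). Adaptation becomes possible under self-similarity conditions, which postulate that fine features are controlled by coarser ones (Picard & Tribouley, 2000; Giné & Nickl, 2010; Szabó, van der Vaart & van Zanten, 2015).

It is also possible under certain shapes. Hengartner & Stark (1995) treated monotone and unimodal densities, and Dümbgen (2003) constructed adaptive bands for monotone and convex curves from kernels whose bias has known sign. The closest work to ours is that of Cai, Low & Xia (2013), whose intervals have optimal length, up to a constant, at each monotone or convex regression function of one variable. Deng, Han & Zhang (2021) and Deng, Han & Sen (2023) gave asymptotically exact intervals in multivariate monotone and univariate convex models. These results treat one shape at a time. We know of no criterion that separates the shapes which permit adaptation from those which do not.

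We give such a criterion for all qualitative assumptions, as defined in § 2. They may be multivariate, of any order, and need not define convex sets. If some honest interval shrinks, however slowly, at one locally constant density, then an honest interval adapts to the local smoothness of every bounded member, with no logarithmic loss. Moreover, for densities bounded away from zero and infinity near $x$, one bandwidth rule makes Chen's interval asymptotically honest under all such assumptions of a given order.

The zero–one law is stated in § 3, and the coverage accuracy of empirical likelihood is studied in § 4. In § 5 we find how many sign changes a derivative may have, and give a lower bound for the length. The line transect data are revisited in § 6. Proofs are in the appendices.

## 2. QUALITATIVE ASSUMPTIONS AND LOCAL LACK OF FIT

Let $Q=(-1,1)^d$, write $\|g\|=\sup_Q|g|$, and let $\|\cdot\|_2$ be the norm of $L^2(Q)$. For an integer $r\ge1$, let $\mathcal P$ be the polynomials of total degree less than $r$. A nonempty class $\mathcal C$ of bounded Borel functions on $Q$ is *qualitative of order $r$* if, for each $g\in\mathcal C$,

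(i) $ag+P\in\mathcal C$ for all $a\ge0$ and $P\in\mathcal P$;

(ii) the function $t\mapsto g(y+ht)$ belongs to $\mathcal C$ whenever $h>0$ and $y+hQ\subseteq Q$.

Monotone and unimodal functions form classes of order 1. Convex functions, subharmonic functions and curves with at most one inflection form classes of order 2. A Hölder ball is not qualitative, since it violates (i).

Fix $b>0$ and call $x+bQ$ the window. Put $f_h(t)=f(x+ht)$ for $t\in Q$, and let $\mathcal F$ be the set of densities with $f_b\in\mathcal C$. By (ii), $f_h\in\mathcal C$ for all $h\le b$. Densities are treated as functions, so statements about $\mathcal F$ apply to every version that belongs to it.

The sample is $X_1,\ldots,X_{2n}$, where $nb^d\ge1$, and the nominal coverage is $\alpha\in(\frac12,1)$. Our benchmark for length is

$$
\rho_n=\rho_n(f)=\inf_{0<h\le b}\{\Omega(h)+\sigma(h)\},\qquad \Omega(h)=\inf_{P\in\mathcal P}\|f_h-P\|,\qquad \sigma(h)=(nh^d)^{-1/2}. \tag{1}
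$$

The function $\Omega$ is nondecreasing, and a multiple of it bounds the bias of a kernel estimator of order $r$. If $f$ has Hölder smoothness $\beta\le r$ at $x$, then $\rho_n=O(n^{-\beta/(2\beta+d)})$. If $f$ agrees with a member of $\mathcal P$ near $x$, then $\rho_n=O(n^{-1/2})$.

Without assumptions the data give no upper bound for $\Omega(h)$, but they do for a weaker measure of lack of fit. Let $Q_t=\{s\in Q:s_l\le t_l\text{ for all }l\}$, and put

$$
(Jg)(t)=\int_{Q_t}g,\qquad G_h(t)=(nh^d)^{-1}\sum_{i=1}^n1(X_i\in x+hQ_t).
$$

Then $E(G_h)=Jf_h$. Define the Cramér–von Mises distances

$$
\tau(h)=\min_{P\in\mathcal P}\|Jf_h-JP\|_2,\qquad T(h)=\min_{P\in\mathcal P}\|G_h-JP\|_2. \tag{2}
$$

Let $P_h$ attain the second minimum. Thus $P_h(0)$ is a density estimator obtained by fitting a polynomial to the empirical distribution function, in the manner of Cattaneo, Jansson & Ma (2020).

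Let $\mathcal H$ consist of the bandwidths $h=2^{-j}b$, $j=0,1,\ldots$, with $nh^d\ge1$. Let $\hat h$ be the largest minimiser of $T(h)+\sigma(h)$ over $\mathcal H$, and let $\hat\rho$ be the minimum. Both use only the first half of the sample, and depend on $\mathcal C$ only through $r$.

Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on $d$, $r$, $\alpha$ and the quantities $A$, $M$ and $K$ introduced below, but not on $n$, $b$ or $f$. The length of an interval $I$ is $|I|$.

## 3. THE ZERO–ONE LAW

**THEOREM 1.** *For a qualitative class $\mathcal C$ of order $r$, the following are equivalent.*

(a) *There are intervals $I_n$, possibly randomised, with*
$$\liminf_{n\to\infty}\,\inf_{f\in\mathcal F}\operatorname{pr}\{f(x)\in I_n\}\ge\alpha,$$
*such that $|I_n|\to0$ in probability under some density that is constant and positive on the window.*

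(b) *If $g_m\in\mathcal C$, $\|g_m\|\le1$ and $\int_Q\psi g_m\to0$ for every integrable $\psi$, then $g_m(0)\to0$.*

(c) *There is a constant $A$ such that*
$$
\sup_{t\in Q/2}|g(t)|\le A\|Jg\|_2\qquad(g\in\mathcal C). \tag{3}
$$

(d) *There are intervals $I_n^*$ with $\operatorname{pr}\{f(x)\in I_n^*\}\ge\alpha$ for all $f\in\mathcal F$ and all $n\ge b^{-d}$, such that, for every $M$,*
$$
E|I_n^*|\le C\rho_n(f) \tag{4}
$$
*whenever $f\in\mathcal F$ and $f\le M$ on the window.*

We call $\mathcal C$ *informative* if these statements hold. At a locally constant density, the shortest honest interval therefore either fails to shrink or has length $O(n^{-1/2})$. The intermediate rates that Low (1997) found for smoothness balls cannot occur. Nor does (4) contain the logarithmic factor that pointwise adaptation costs over such balls (Lepski, 1990).

The interval in (d) is explicit once $A$ is known. Let primes denote statistics computed from the second half of the sample, and let $N_h'$ count its points in $x+hQ$. With $\kappa=2/(1-\alpha)$, take

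$$
I_n^*=P'_{\hat h}(0)\pm A\{T'(\hat h)+s(\hat h)\},\qquad s(h)=\frac{\{2^d\kappa(2N'_h+4\kappa)\}^{1/2}}{nh^d}. \tag{5}
$$

Applying (3) to $f_h-P$ gives $\Omega(h/2)\le A\tau(h)$, and in particular

$$
\Omega(h/2)\le A\{\tau(h)+\sigma(h)\}\qquad(h\in\mathcal H). \tag{6}
$$

This is a condition of the self-similarity type mentioned in § 1. For a qualitative class it is a consequence of (a).

Statement (a) asks for uniform coverage. For convex classes, even coverage at each fixed density, the usual aim of kernel methods, leads to the same conclusion.

**THEOREM 2.** *Suppose that the qualitative class $\mathcal C$ is convex, is closed under uniform limits, and consists of continuous functions. It is informative if and only if there are intervals $I_n$ such that, for each fixed $f\in\mathcal F$, $\liminf\operatorname{pr}\{f(x)\in I_n\}\ge\alpha$ and $|I_n|\to0$ in probability.*

Inequality (3) also yields locally adaptive bands.

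**COROLLARY 1.** *Let $\mathcal C$ be informative and $n\ge2$. There is a band with the following property. If $f\le M$, then with probability at least $\alpha$, simultaneously at all $x$ for which $f(x+b\,\cdot)\in\mathcal C$, the band contains $f(x)$ and has width at most*
$$C\inf_{0<h\le b}\{\Omega(h)+\sigma(h)(\log n)^{1/2}+\sigma(h)^2\log n\},$$
*where $\Omega$ is computed at $x$.*

Criterion (b) is the easiest to check. It passes to finite unions, so one need not know which of several informative shapes holds. Unimodality fails it, by $g_m(t)=\exp(-m^2t^2)$, although intervals can still shrink away from the mode. Subharmonicity fails it for $d\ge2$, by $g_m(t)=\max\{-1,m^{-1}\log(t_1^2+t_2^2)\}$.

## 4. COVERAGE ACCURACY OF EMPIRICAL LIKELIHOOD

The interval (5) is conservative and requires $A$. Empirical likelihood removes both drawbacks asymptotically.

Let $K$ be a bounded kernel that vanishes outside $Q$ and satisfies $\int KP=P(0)$ for $P\in\mathcal P$. For a small $\lambda>0$, put

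$$
\tilde h=\{\lambda/(n\hat\rho^2)\}^{1/d},\qquad K_i=\tilde h^{-d}K\{(X_{n+i}-x)/\tilde h\}\quad(i=1,\ldots,n). \tag{7}
$$

The statistic of Chen (1996) at this bandwidth is

$$
l(\theta)=-2\log\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_iK_i=\theta\Big\}.
$$

Let $c_\alpha$ be the $\alpha$-quantile of $\chi^2_1$. Define $I_\alpha=\{\theta:l(\theta)\le c_\alpha\}$ if $\hat\rho\le\lambda$, and $I_\alpha=[0,\infty)$ otherwise. The second case occurs when the effective sample size $n\tilde h^d$ is less than $1/\lambda$, as may happen at a jump of $f$.

**THEOREM 3.** *Suppose that $M^{-1}\le f\le M$ on the window and that (6) holds, as it does when $\mathcal C$ is informative and $f\in\mathcal F$. There is a constant $C$ such that, for $0<\lambda\le1/C$ and $t>0$,*

$$
\operatorname{pr}\{f(x)\in I_\alpha\}\ge\alpha-C\lambda^{1/3}, \tag{8}
$$

$$
|\operatorname{pr}\{f(x)\in I_\alpha\}-\alpha|\le C\{\lambda+(\rho_n/\lambda)^{2/3}\}, \tag{9}
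$$

$$
\operatorname{pr}(|I_\alpha|>t\lambda^{-1/2}\rho_n)\le C\{t^{-2}+(\rho_n/\lambda)^{2/3}\}. \tag{10}
$$

Let $\lambda=\lambda_n\to0$ more slowly than any negative power of $n$. By (8), the same interval is asymptotically honest under every informative assumption of order $r$, for every fixed $M$. At each member that is Hölder continuous at $x$, (9) gives asymptotically exact coverage and (10) gives length $O_p(\lambda_n^{-1/2}\rho_n)$. Neither the shape nor the smoothness has to be specified.

Since $C$ does not depend on $b$, the window may also shrink slowly. For a fixed density, the shape then needs to hold only on some unknown neighbourhood of $x$.

Log-concavity is not qualitative in our sense, but Theorem 3 still applies. Let $f$ be log-concave with $M^{-1}\le f\le M$ on $x+2Q$. Then $\log f$ has a bounded Lipschitz constant on $x+Q$, so $f(y)-C\sum y_l^2$ is concave there. Concave functions are informative by Theorem 4 below, so (3) gives $\Omega(h/2)\le C\{\tau(h)+h^2\}$ for $r=2$ and $h\le 1$. This implies (6) when $b=n^{-1/(4+d)}$.

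## 5. SIGN CHANGES OF A DERIVATIVE

We say that the $r$th derivative of a univariate function $g$ changes sign at most $k$ times if, for all $t_0<\cdots<t_N$, the sequence of divided differences $g[t_i,\ldots,t_{i+r}]$ does so, zeros being ignored. No differentiability is required.

This includes the usual meaning. Suppose that $g$ is continuous and that the measure $g^{(r)}$ has constant sign on each of $k+1$ consecutive intervals covering the domain, single points being allowed as intervals. The divided differences are integrals of consecutive B-splines against $g^{(r)}$. B-splines form a totally positive system, so these integrals change sign at most $k$ times (Karlin, 1968, Chs. 5 and 10).

Let $\mathcal S_{r,k}$ be the bounded Borel functions on $Q$ that have this property along every line parallel to an axis. It is qualitative of order $r$. Coordinatewise monotone functions lie in $\mathcal S_{1,0}$, convex and concave functions in $\mathcal S_{2,0}$, and S-shaped curves in $\mathcal S_{2,1}$.

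For $d=1$, let $F$ be the distribution function. For $j=0,\ldots,r$, let $D_j(\delta)$ be the derivative at $x$ of the polynomial of degree at most $r$ that interpolates $F$ at $x-j\delta,\ldots,x+(r-j)\delta$.

**THEOREM 4.** *For all $d\ge1$ and $r\ge1$, the class $\mathcal S_{r,k}$ is informative if and only if $k<r$. If $d=1$ and $f_b\in\mathcal S_{r,r-1}$, then*

$$
\min_{0\le j\le r}D_j(\delta)\le f(x)\le\max_{0\le j\le r}D_j(\delta)\qquad(0<\delta<b/r). \tag{11}
$$

Each $D_j(\delta)$ is the mean of a kernel estimator with a known step kernel. Thus (11) extends the signed-bias kernels of Dümbgen (2003) and Cai et al. (2013) to all orders and to an unknown pattern of signs.

To use it, form lower and upper confidence limits of level $(1+\alpha)/2$ for each $D_j(\delta)$, and report the lowest and the highest. Only the two extreme means matter, so the coverage is at least $\alpha$ for every fixed $\delta<b/r$, without undersmoothing. For the standard normal density, (11) holds with $r=2$ and $b=1$ at every $x$, including the points of inflection.

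The next result shows that (4) cannot be improved, even by an interval designed for one particular density.

**THEOREM 5.** *Let $d=1$, $r\ge2$ and $\mathcal C=\mathcal S_{r,r-1}$, and let $I$ have coverage at least $\alpha$ throughout $\mathcal F$. Suppose that, on the window, $f^{(r-2)}$ is convex or concave and $M^{-1}\le f\le M$, and that the window has probability at most $\frac12$. Then $E|I|\ge\rho_n(f)/C$ under $f$.*

## 6. AN EXAMPLE

In a line transect survey, abundance is proportional to $f(0)$, where $f$ is the density of the perpendicular sighting distances. It is customary to assume that $f$ is nonincreasing with $f'(0)=0$ (Buckland et al., 1993). This does not support honest intervals that shrink at a locally flat $f$. The functions $\exp(-m^2t^2)$ have both properties, and the argument of Appendix 1 applies to them.

Suppose instead that $f$ is nonincreasing and concave on $[0,b)$. Attaching random signs to the distances gives a density that is concave on $(-b,b)$, so (5) is honest and adapts to the unknown shape of the shoulder. If $\pi_1$ and $\pi_2$ are the probabilities of the first two bins of width $\delta<b/2$, then (11) becomes

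$$
\pi_1/\delta\le f(0)\le(3\pi_1-\pi_2)/(2\delta).
$$

For the 64 tuna sightings in Table 4 of Chen (1996), the bins of width 2·5 contain 25 and 18 points. The two bounds are estimated as 0·156 and 0·178, with standard errors 0·0244 and 0·0433. Normal approximation gives the 95% interval (0·108, 0·263), compared with Chen's (0·108, 0·195). The higher upper limit allows for every nonincreasing density that is concave out to a distance beyond 5.

## 7. CONCLUSION

Under a qualitative assumption, adaptation follows as soon as an honest interval shrinks at one locally constant density. The bias is then bounded by a lack-of-fit measure that can be estimated as precisely as the kernel mean itself. The same measure serves for every informative assumption of a given order, which is why a single empirical likelihood interval suffices.

Some limitations remain. In general $A$ is obtained by contradiction, so its value must be found separately if (5) is to be used. The benchmark (1) uses cubes, and particular classes may allow shorter intervals; we have proved optimality only in the setting of Theorem 5. Finally, (9) is uniform and needs no smoothness, but at a fixed smooth density it is weaker than the $O(n^{-r/(r+1)})$ coverage error that Chen (1996) obtained for a longer interval.

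## APPENDIX 1

### *Proofs for § 3*

Write $L(h)=\tau(h)+\sigma(h)$, $\xi(h)=\|G_h-Jf_h\|_2$ and $W=L(\hat h)/\hat\rho$. By (2),

$$
|T(h)-\tau(h)|\le\xi(h),\qquad \tau(h)\le2^{3d/2}\Omega(h). \tag{A1}
$$

**LEMMA 1.** *If $f\le M$ on the window and (6) holds, then $E(\hat\rho^2)\le C\rho_n^2$ and $E(W^2)\le C$.*

*Proof.* A binomial variable with mean $\nu$ has fourth central moment at most $3\nu^2+\nu$. Apply this to $nh^dG_h(t)$ and use Jensen's inequality in $t$ to obtain

$$
E\{\xi(h)^4\}\le C\sigma(h)^4\qquad(h\in\mathcal H). \tag{A2}
$$

Since $\hat\rho\le L(h)+\xi(h)$ for each $h\in\mathcal H$, we have $E(\hat\rho^2)\le C\min_{\mathcal H}(\Omega+\sigma)^2$.

To compare this minimum with $\rho_n$, let $h_*=\min\mathcal H$. Rounding $h\in[h_*,b]$ down to $\mathcal H$ multiplies $\Omega+\sigma$ by at most $2^{d/2}$. For $h<h_*$ we have $\sigma(h)>2^{-d/2}$, whereas $\Omega(h_*)+\sigma(h_*)\le M+1$. This proves the first claim.

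The ratio $L(h)/\{T(h)+\sigma(h)\}$ is at most 2 if $\tau(h)\le\sigma(h)$ or $\xi(h)\le\tau(h)/2$. Otherwise it is at most $2\tau(h)/\sigma(h)$. Let $\mathcal H_1=\{h\in\mathcal H:\tau(h)>\sigma(h)\}$. By (A2) and Markov's inequality,

$$
E(W^2)\le4+\sum_{h\in\mathcal H_1}\frac{4\tau(h)^2}{\sigma(h)^2}\operatorname{pr}\{\xi(h)>\tau(h)/2\}\le4+C\sum_{h\in\mathcal H_1}\frac{\sigma(h)^2}{\tau(h)^2}.
$$

If $\mathcal H_1$ is nonempty, let $h_1$ be its least element. For $h=2^jh_1\in\mathcal H_1$ with $j\ge1$, (A1) and (6) give

$$
2^{jd/2}\sigma(h)=\sigma(h_1)<\tau(h_1)\le C\Omega(h/2)\le C\tau(h).
$$

The last sum is therefore bounded by a convergent geometric series. ∎

*Proof of Theorem 1, (a) implies (b).* Suppose that (b) fails. Along a subsequence, $g_m(0)\to\theta\ne0$.

Let $f^0$ be a density equal to $c>0$ on the window. For $u\in\mathcal C$ with $\|u\|\le\frac12$, extended by zero outside $Q$, define

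$$
f^u(y)=f^0(y)[1+u\{(y-x)/b\}]/z(u),
$$

where $z(u)\in[\frac12,\frac32]$ is the normalising constant. By (i), $f^u\in\mathcal F$. Write $\operatorname{pr}_u$ for probability under $f^u$. If $u$ and all the $u+ag_m$ are of this kind, then for each fixed $n$ and each event $\mathcal E$, as $m\to\infty$,

$$
\operatorname{pr}_{u+ag_m}(\mathcal E)\to\operatorname{pr}_u(\mathcal E),\qquad f^{u+ag_m}(x)\to f^u(x)+ca\theta/z(u). \tag{A3}
$$

The second limit holds because $z(u+ag_m)\to z(u)$. For the first, the likelihood ratios with respect to $f^0$ are uniformly bounded, and their integrals against products of integrable functions of single observations converge. Such products span a dense subspace of $L^1(\operatorname{pr}_0)$. For a randomised event, apply this to its conditional probability given the sample.

Let $\alpha_n$ be the infimum over $\mathcal F$ of the coverage of $I_n$. Take $u=0$ and $a=\frac12$, and let $\mathcal E$ be the event that $I_n$ contains a point within $c|\theta|/4$ of $c+c\theta/2$. By (A3), $\operatorname{pr}_0(\mathcal E)\ge\alpha_n$. Also $\operatorname{pr}_0(c\in I_n)\ge\alpha_n$. Hence

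$$
\operatorname{pr}_0(|I_n|\ge c|\theta|/4)\ge2\alpha_n-1
$$

for every $n$, and (a) fails.

*(b) implies (c).* The absorption argument below is borrowed from elliptic regularity theory; see Simon (1997). Put $q=3d/2$ and $\epsilon=2^{-q-1}$. Let $\psi_1,\psi_2,\ldots$ be smooth functions of compact support in $Q$ that are dense in $L^1(Q)$. We claim that, for some $m$,

$$
|g(0)|\le\epsilon\|g\|+m\max_{j\le m}\Big|\int\psi_jg\Big|\qquad(g\in\mathcal C). \tag{A4}
$$

Otherwise there is a counterexample $g_m$ for each $m$, and by (i) we may take $\|g_m\|=1$. Then $|g_m(0)|>\epsilon$ and $|\int\psi_jg_m|<1/m$ for $j\le m$. This contradicts (b).

Now fix $g\in\mathcal C$. Put $\Delta(y)=1-\max_l|y_l|$ and $R=\sup_Q\Delta^q|g|$, which is finite. Given $y\in Q$, let $h=\Delta(y)/2$ and $g^*(t)=g(y+ht)$. Then $g^*\in\mathcal C$ by (ii). Since $\Delta\ge h$ on $y+hQ$, we have $\|g^*\|\le Rh^{-q}$. Integration by parts once in each coordinate gives

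$$
\Big|\int\psi_jg^*\Big|=h^{-d}\Big|\int\psi_j\{(s-y)/h\}g(s)\,ds\Big|\le h^{-q}\|\partial_1\cdots\partial_d\psi_j\|_2\|Jg\|_2.
$$

Apply (A4) to $g^*$ and multiply by $\Delta(y)^q=(2h)^q$. The result is

$$
\Delta(y)^q|g(y)|\le\tfrac12R+A_0\|Jg\|_2,
$$

where $A_0$ does not depend on $g$ or $y$. Taking the supremum over $y$ gives $R\le2A_0\|Jg\|_2$. As $\Delta\ge\frac12$ on $Q/2$, (3) follows.

*(c) implies (d).* Condition on the first half of the sample, and write $h=\hat h$. Since $f_h-P'_h\in\mathcal C$, (3) gives

$$
|f(x)-P_h'(0)|\le A\{T'(h)+\xi'(h)\}. \tag{A5}
$$

Let $\nu=E(N_h')$. Then $E\{\xi'(h)^2\}\le2^d\nu/(nh^d)^2$, so $\xi'(h)^2$ exceeds $2^d\kappa\nu/(nh^d)^2$ with probability at most $1/\kappa$. The event $\nu>2N_h'+4\kappa$ is empty if $\nu\le4\kappa$. Otherwise it has probability at most $4/\nu<1/\kappa$, by Chebyshev's inequality. Thus $\xi'(h)\le s(h)$ with probability at least $\alpha$, and (5) is honest.

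If $f\le M$ on the window, the conditional expected length is at most $CL(\hat h)=CW\hat\rho$, by (A1), (A2) and $nh^d\ge1$. Lemma 1 and the Cauchy–Schwarz inequality give (4).

*(d) implies (a).* A density that is constant on the window belongs to $\mathcal F$ and has $\rho_n=\sigma(b)\to0$. ∎

*Proof of Theorem 2.* If $\mathcal C$ is informative, use (d); continuity gives $\rho_n\to0$.

Conversely, suppose that intervals $I_n$ as described exist and that (b) fails. We use the notation of (A3), start from $u_0=0$, and construct $u_k=u_{k-1}+a_kg_{m_k}$ with $0<a_k\le2^{-k-1}$. These functions lie in $\mathcal C$, which is a convex cone.

Given $u_{k-1}$ and $a_k$, let $B_k$ be the closed interval with centre $f^{u_{k-1}}(x)$ and radius $ca_k|\theta|/2$. By the assumed coverage and shrinkage, there is $n_k>n_{k-1}$ with $\operatorname{pr}_{u_{k-1}}(I_{n_k}\subseteq B_k)>\frac12$. By (A3), we can choose $m_k$ so that

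$$
\operatorname{pr}_u(I_{n_k}\subseteq B_k)>\tfrac12,\qquad f^u(x)\notin B_k \tag{A6}
$$

for $u=u_k$. Both statements persist when $\|u-u_k\|\le\epsilon_k$, for some $\epsilon_k>0$. Require $a_j\le2^{-j}\epsilon_k$ for all $j>k$.

The uniform limit $u$ of the $u_k$ lies in $\mathcal C$ and satisfies (A6) for every $k$. The coverage at $f^u$ is then below $\frac12$ along $n_k$, a contradiction. ∎

*Proof of Corollary 1.* Let $N(B)$ count the first $n$ observations in $B$. The Vapnik–Chervonenkis inequalities for relative deviations (Boucheron, Bousquet & Lugosi, 2005, § 5) give a constant $C_0=C_0(d,\alpha)$ such that, with probability at least $\alpha$,

$$
|N(B)-EN(B)|\le C_0[\{N(B)\log n\}^{1/2}+\log n]
$$

for all rectangles $B$ with sides parallel to the axes. On this event, for all $x$ and $h$,

$$
\xi(h)\le s^*(h)=2^{d/2}C_0[\{N(x+hQ)\log n\}^{1/2}+\log n]/(nh^d),
$$

and $N(x+hQ)\le C(nh^d+\log n)$. Take the intersection over $h\le b$ of the intervals $P_h(0)\pm A\{T(h)+s^*(h)\}$. Coverage follows as in (A5), and the bound on the width from (A1). ∎

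## APPENDIX 2

### *Proof of Theorem 3*

Condition on the first half of the sample and suppose that $\hat\rho\le\lambda$. Put $m=n\tilde h^d=\lambda/\hat\rho^2$, so that $m\ge1/\lambda$. Since $\hat\rho\ge\sigma(\hat h)$, we have $\tilde h^d\le\lambda\hat h^d$. Also $b^d\le M$, because $f\ge M^{-1}$ on the window. For small $\lambda$, therefore, $m$ is large, $\tilde h$ is small and $\tilde h\le\hat h/2$.

Let $u$ and $v^2$ be the conditional mean and variance of $K_i$. The bounds on $f$ give

$$
C^{-1}\tilde h^{-d}\le v^2\le C\tilde h^{-d},\qquad |K_i|\le C\tilde h^{-d}.
$$

As $K$ reproduces $\mathcal P$, (6) gives $|u-f(x)|\le C\Omega(\hat h/2)\le CW\hat\rho$. The standardised bias $B=n^{1/2}\{u-f(x)\}/v$ thus satisfies

$$
B^2\le C\lambda W^2. \tag{A7}
$$

Let $\bar K$ and $\hat v^2$ be the sample mean and variance of the $K_i$, with divisor $n$. We have $E(\hat v^2-v^2)^2\le CE(K_1-u)^4/n\le Cv^4/m$. Hence the event

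$$
\mathcal E=\{|\hat v^2/v^2-1|\le m^{-1/3}\}
$$

has probability at least $1-Cm^{-1/3}$.

The function $l$ is convex and vanishes at $\bar K$. By Lagrange duality,

$$
l(\theta)=2\sup_y\sum\log(1+yw_i),\qquad w_i=(K_i-\theta)/(n^{1/2}v),
$$

where the supremum is over the $y$ that make every argument positive. Put $z=c_\alpha^{1/2}$ and $\theta=\bar K-Sv/n^{1/2}$, with $|S|\le2z$. On $\mathcal E$,

$$
\sum w_i=S,\qquad\sum w_i^2=1+O(m^{-1/3}),\qquad\max|w_i|=O(m^{-1/2}).
$$

Uniformly for $|y|\le5z$, therefore,

$$
2\sum\log(1+yw_i)=2yS-y^2+O(m^{-1/3}).
$$

The left side is concave in $y$, is zero at $y=0$, and is negative at $y=\pm5z$ when $\lambda$ is small. Its supremum is attained between these points, and so $l(\theta)=S^2+O(m^{-1/3})$. By convexity, on $\mathcal E$ the endpoints of $I_\alpha$ are

$$
\bar K\pm\{z+O(m^{-1/3})\}v/n^{1/2}. \tag{A8}
$$

By the Berry–Esseen theorem, the distribution function of $n^{1/2}(\bar K-u)/v$ is within $Cm^{-1/2}$ of the standard normal distribution function $\Phi$. By symmetry, $|\Phi(z-B)-\Phi(-z-B)-\alpha|\le CB^2$. With (A7) and (A8), the conditional coverage differs from $\alpha$ by at most

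$$
C(\lambda W^2+m^{-1/3}). \tag{A9}
$$

When $\hat\rho>\lambda$ the conditional coverage is 1. Since $m^{-1/3}\le\lambda^{1/3}$ in (A9), Lemma 1 gives (8).

Both $m^{-1/3}$ and $1(\hat\rho>\lambda)$ are at most $(\hat\rho/\lambda)^{2/3}$, whose mean is at most $C(\rho_n/\lambda)^{2/3}$ by Lemma 1. This gives (9).

Finally, if $\hat\rho\le\lambda$ and $\mathcal E$ occurs, then $|I_\alpha|\le Cm^{-1/2}=C\lambda^{-1/2}\hat\rho$ by (A8). The remaining event has probability at most $C(\rho_n/\lambda)^{2/3}$. Markov's inequality for $\hat\rho^2$ gives (10). ∎

## APPENDIX 3

### *Proofs for § 5*

*Proof of Theorem 4.* The $r$th derivative of $\exp(-m^2t_1^2)$ with respect to $t_1$ changes sign exactly $r$ times. These functions violate (b) when $k\ge r$.

Let $k<r$ and $g\in\mathcal S_{r,k}$. Take points $y+i\delta e_l\in Q$ for $|i|\le r$, where $e_l$ is a coordinate vector. They give $r+1$ consecutive $r$th differences, in which $g(y)$ has the coefficients $(-1)^{r-j}\binom rj$, $j=0,\ldots,r$. If this term dominated each difference, there would be $r$ sign changes. Hence

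$$
|g(y)|\le2^r\sum_{0<|i|\le r}|g(y+i\delta e_l)|.
$$

Starting at the origin, apply this in each coordinate in turn, with steps $\delta_1,\ldots,\delta_d$. Averaging the steps over $(0,1/r)^d$ gives

$$
|g(0)|\le C\int_Q|g|. \tag{A10}
$$

Differencing a sequence lowers its number of sign changes by at most one. Along a line parallel to an axis, the first differences of $g$ therefore change sign at most $k+r-1$ times, and the total variation is at most $2(k+r)\|g\|$. If $\|g\|\le1$ and $g$ is extended by zero, it follows that

$$
\int|g(t+\delta e_l)-g(t)|\,dt\le C|\delta|.
$$

By the Kolmogorov–Riesz criterion, these functions form a relatively compact subset of $L^1$. A sequence as in (b) thus tends to zero in $L^1$, and (A10) proves (b).

For (11), take $x=0$. For an integer $m\ge2$ let $\eta=\delta/m$. Define $F_m$ on the multiples of $\eta$ in $[-r\delta,r\delta]$ by

$$
F_m(0)=0,\qquad F_m(t+\eta)-F_m(t)=\eta f(t).
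$$

Its consecutive divided differences of order $r+1$ are positive multiples of those of $f$ of order $r$, so they change sign at most $r-1$ times. When a node is deleted, the $i$th new divided difference is a convex combination of the old $i$th and $(i+1)$th. Deletion therefore creates no sign changes.

Retain only $\eta$ and the nodes $i\delta$ with $|i|\le r$. The remaining divided differences, from right to left, are

$$
\frac{\eta f(0)-P_{jm}(\eta)}{\prod_{i=-j}^{r-j}(\eta-i\delta)}\qquad(j=0,\ldots,r),
$$

where $P_{jm}$ interpolates $F_m$ at $-j\delta,\ldots,(r-j)\delta$. Since $f$ has bounded variation, $F_m(i\delta)\to F(i\delta)-F(0)$ as $m\to\infty$. The $j$th quotient thus tends to

$$
(-1)^{r-j}\{f(0)-D_j(\delta)\}/\{j!\,(r-j)!\,\delta^r\}.
$$

If (11) failed, these limits would alternate strictly, giving $r$ sign changes for large $m$. ∎

*Proof of Theorem 5.* Take $x=0$, and note that $\rho_n\le M+1$ and $b\le M$. For small $\gamma>0$ we construct a function $v$ on the window such that $(f+v)_b\in\mathcal S_{r,r-1}$ and

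$$
|v(0)|\ge\gamma\rho_n/C,\qquad\sup|v|\le C\gamma\rho_n,\qquad\int v^2\le C\gamma^2/n. \tag{A11}
$$

Define $h$ by $\sigma(h)=\rho_n/2$. If $h>b/(r+1)$, then $nb\rho_n^2\le4(r+1)$, and the constant $v=\gamma\rho_n$ will do.

Otherwise (1) gives $\Omega(h)\ge\rho_n/2$. Suppose that the measure $\mu=f^{(r)}$ is nonnegative; in the other case reverse the signs of $\mu$ and $v$. By Taylor's formula, $\Omega(h)\le h^{r-1}\mu\{(-h,h)\}$. For $\gamma\le\frac12$ there is therefore a measure $\mu_0$ on $(-h,h)$, with $0\le\mu_0\le\mu$, of mass $\gamma\rho_nh^{1-r}$.

Let $t_1=-2h$ and $t_i=ih$ for $2\le i\le r$, and let $\ell_1,\ldots,\ell_r$ be the Lagrange polynomials for these nodes. Put

$$
v(t)=\frac1{(r-1)!}\int\Big\{\sum_{i=1}^r\ell_i(y)(t-t_i)_+^{r-1}-(t-y)_+^{r-1}\Big\}\,\mu_0(dy).
$$

The integrand vanishes for $t\notin(-2h,rh)$ and is at most $Ch^{r-1}$ in absolute value. By the remainder formula for interpolation, it is a nonzero constant times $\prod_i(y-t_i)$ times the B-spline density with knots $y,t_1,\ldots,t_r$, evaluated at $t$. At $t=0$ it is thus nonzero and of one sign for $|y|\le h$. By continuity and scaling, its absolute value there is at least $h^{r-1}/C$. As $nh\rho_n^2=4$, this proves (A11).

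The measure $(f+v)^{(r)}$ consists of $\mu-\mu_0\ge0$ and additional atoms of mass $\int\ell_i\,d\mu_0$ at the $t_i$. On $(-h,h)$, $\ell_1$ is positive and $\ell_i$ has sign $(-1)^i$ for $i\ge2$. There are at most $\lfloor(r-1)/2\rfloor$ negative atoms, and hence at most $r-1$ sign changes, as required.

Let $f^*$ equal $f+v$ on the window, and a constant multiple of $f$ elsewhere, with total mass one. For small $\gamma$, it is nonnegative and belongs to $\mathcal F$. Moreover,

$$
\int(f^*-f)^2/f\le M\int v^2+2\Big(\int v\Big)^2\le C\gamma^2/n.
$$

The total variation distance between the two laws of the sample is at most $\{(1+C\gamma^2/n)^{2n}-1\}^{1/2}$. Choose $\gamma$, independently of $n$, so that this is at most $\alpha-\frac12$. Under $f$, the interval $I$ then contains both $f(0)$ and $f^*(0)$ with probability at least $\alpha-\frac12$. The result follows from (A11). ∎
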